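# The Sample Complexity of When-to-Treat Local Average Treatment Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Dynamic Treatment Regimes with One Sided Noncompliance, in which Sojitra and Syrgkanis (2024) identify one When-to-Treat Local Average Treatment Effect (LATE) for each of $T$ periods. We ask how well $n$ units can estimate all $T$ effects when outcomes are bounded, take-up in every period lies between $p$ and $2p\le 1/2$, and encouragements may adapt to each unit's own history. Without further assumptions, the minimax mean squared error, averaged over periods, has order $\min\{1,T/(np^2)\}$. Now suppose that declined encouragements do not alter an untreated unit's response to any of its first $m$ encouragements. We prove that the minimax error is then

$$\min\left\{1,\ \frac{T}{np^2},\ \frac{T}{m\,np^2}+\sqrt{\frac{1+Tp}{np^2}}\right\},$$

up to a factor of order $(1+\log\min\{T,1/p\})^2$. For $m=T$, a fixed small error therefore costs $T/p+1/p^2$ units up to logarithms, instead of $T/p^2$. This requires no restriction on effect heterogeneity or on confounding. We also show that the saving does not extend to the error in the worst period, and that some logarithmic factor is unavoidable.

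## 1 Introduction

Many programs can be offered in any of $T$ periods, cannot be used without an offer, and are turned down by most people who receive one. A pension provider may invite savers to an advice session in any week of the year. A clinic may offer a home visit on any day after discharge. In both cases the decision maker wants to know how the effect depends on timing.

Sojitra and Syrgkanis (2024) put this question on a nonparametric footing. They show that One Sided Noncompliance identifies every *When-to-Treat LATE*, the effect of treating only in period $t$ among those who would accept an encouragement given only in period $t$. They also construct asymptotically normal estimators. Their impossibility results concern identification, so they leave open how much data these effects require.

The cost can be large. With take-up rate $p$, estimating one LATE to accuracy $\varepsilon$ takes about $1/(p^2\varepsilon^2)$ units, and running one arm per period multiplies this by $T$. Yet almost every encouraged unit declines, stays untreated, and could be encouraged again. The obstacle is that those who decline are selected on unobservables, so a second encouragement measures an effect in a different subpopulation.

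We determine, up to logarithms, how much can be gained from these units. We assume bounded outcomes and take-up between $p$ and $2p$ in every period, and we allow any design that adapts to a unit's own history. The answer depends on the number $m$ of encouragements over which a refusal has no effect on later take-up. Let $\ell=1+\log\min\{T,1/p\}$. For $\varepsilon$ below a small absolute constant, the following sample sizes are necessary and sufficient for mean squared error $\varepsilon^2$ on average over periods.

| Restriction on refusals | Number of units | Tight up to |
|---|---|---|
| None ($m=1$) | $\dfrac{T}{p^2\varepsilon^2}$ | a constant |
| $m\ell^4\le \varepsilon^2\min\{T,1/p\}$ | $\dfrac{T}{m\,p^2\varepsilon^2}$ | a constant |
| $m=T$ | $\min\left\{\dfrac{T}{p^2\varepsilon^2},\ \dfrac{T/p+1/p^2}{\varepsilon^4}\right\}$ | $O(\ell^4)$ |

The first row is the model of Sojitra and Syrgkanis. There, no design improves the worst-case order achieved by one encouragement per unit. The last row applies once the arrows from encouragements to *later* treatments are removed from their causal graph. Then, at fixed accuracy and up to logarithms, as many as $1/p$ When-to-Treat LATEs can be learned for the price of one. The effects need not be smooth in $t$, and compliance may depend on potential outcomes in any way.

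The gain is possible because the selection bias from repeated encouragement is always close to low dimensional. The bias comes mainly from units who would accept in many periods, and low take-up forces such units to be rare. We show that the directions in which they create bias can be learned from the timing of first take-up alone. Our lower bounds show that both the cost of learning these directions and the cost of estimating along them must be paid.

## 2 Related Literature

For one period, the ratio estimator under One Sided Noncompliance goes back to Bloom (1984), and its interpretation as a LATE to Imbens and Angrist (1994). The $1/p^2$ rule is standard in power calculations (Duflo, Glennerster and Kremer, 2008). Coussens and Spiess (2021) improve precision by predicting compliance from covariates. Chandak et al. (2024) and Morrison et al. (2024) optimize the assignment of instruments under structural outcome models. Van der Laan, Kallus and Bibaut (2025) combine many weak instruments that share one structural function. Our gain uses neither covariates nor an outcome model, and each period has its own estimand.

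Several of our tools are borrowed. Measuring many items at once is the idea of a weighing design (Hotelling, 1944), which applies directly when different periods have disjoint sets of compliers. Improving a total error without improving the worst coordinate recalls Stein (1956). Parisi et al. (2014) use the covariance of conditionally independent binary responses to learn how they relate to a hidden label. We need no conditional independence, and our responses are censored at first take-up.

The lower bounds use Assouad's method (Tsybakov, 2009). One of the hard families is a latent class model of the kind in Dawid and Skene (1979). Its $\varepsilon^{-4}$ cost is familiar from two-component mixtures (Wu and Zhou, 2021).

### 2.1 Related work on multiple encouragements with noncompliance

The closest work is Sojitra and Syrgkanis (2024), whose model and estimands we adopt. Miquel (2002), Blackwell (2017), Blackwell and Pashley (2023) and Picchetti (2026) identify effects of several treatments when each treatment responds only to its own encouragement. That restriction implies our Assumption 4 with $m=T$. Ours is weaker because it says nothing about behavior after first take-up. Kaji (2026) redesigns multi-arm experiments so that complier effects become identified. These papers address identification, or inference for a given contrast. We know of no earlier minimax analysis of the vector of When-to-Treat LATEs, and of no earlier design that improves on the order $T/p^2$ without homogeneity assumptions.

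## 3 Notation

We write $Z_t,D_t\in\{0,1\}$ for the encouragement and treatment in period $t$, and $S_t$ for the state. The outcome is $Y=S_T$, and $H_t=(Z_{<t},D_{<t},S_{<t})$ is the history. The vectors $\mathbf 0$, $\mathbf 1$ and the $t$th unit vector $e_t$ have the dimension required by context. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $\preceq$ is the semidefinite order. The relations $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants only. We set $0^0=1$.

Throughout, $1\le m\le T$, $0<p\le 1/4$, and

$$\nu=np^2,\qquad \ell=1+\log\min\{T,1/p\}.$$

## 4 Multiple Time Period Setting

The first two assumptions are those of Sojitra and Syrgkanis.

**Assumption 1 (Counterfactuals and Exclusion).** Each unit has an initial state $S_0$ and counterfactual processes $D_t(z_{\le t},d_{<t},s_{<t})$ and $S_t(d_{\le t},s_{<t})$. These are drawn independently across units from one distribution, called the *population*. Observed variables are obtained by evaluating them recursively.

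Let $D(z)$ be the treatment sequence under encouragements $z$, and let $Y(d)$ be the outcome under treatments $d$. Thus $D=D(Z)$ and $Y=Y(D)$, and $D_t(z)$ depends only on $z_{\le t}$.

**Assumption 2 (One Sided Noncompliance).** Almost surely, $D_t(z)\le z_t$ for all $t$ and $z$.

Let $C_t=D_t(e_t)$ indicate that a unit would accept a first encouragement in period $t$, and let $p_t=\Pr(C_t=1)$.

**Assumption 3 (Bounded Outcomes and Take-Up).** Almost surely, $|Y(d)|\le1$ for all $d$. Moreover, $p\le p_t\le 2p$ for all $t$.

**Assumption 4 (No Carryover within $m$ Encouragements).** Almost surely, for every $t$ and every $z$ with $z_t=1$ and $z_1+\dots+z_t\le m$,

$$D_{<t}(z)=\mathbf 0\quad\Longrightarrow\quad D_t(z)=C_t .$$

For $m=1$ this assumption is vacuous. It holds with $m=T$ if the process $D_t(z_{\le t},d_{<t},s_{<t})$ does not depend on $z_{<t}$, since encouragements do not change an untreated unit's states. The take-up equations in the simulations of Sojitra and Syrgkanis have this form. Intermediate values of $m$ allow people to react after many unwanted offers.

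Let $\mathcal M_m$ be the set of populations satisfying Assumptions 1–4.

**Definition 1 (Designs).** A *design* draws a random seed independently of all units. It then sets each unit's $Z_t$ as a function of the seed, the unit's index, and the unit's history $H_t$. A *cross-unit adaptive design* may also use the complete records of earlier units. An estimator is a function of the seed and all $n$ records. Designs and estimators may depend on $(n,T,p,m)$.

Unless stated otherwise, "design" means the first kind. It includes the adaptive stratified trials studied by Sojitra and Syrgkanis.

### 4.1 Estimands

**Definition 2 (When-to-Treat LATEs and Minimax Risk).** Let

$$\tau_t=\mathbb E[Y(e_t)-Y(\mathbf 0)\mid C_t=1],\qquad R_m=\inf_{\text{design},\ \hat\tau}\ \sup_{\mathcal M_m}\ \frac1T\sum_{t=1}^T\mathbb E(\hat\tau_t-\tau_t)^2 .$$

It is useful to write

$$\tau_t=\frac{y_t-w_t}{p_t},\qquad y_t=\mathbb E[Y(e_t)C_t],\qquad w_t=\mathbb E[Y(\mathbf 0)C_t].$$

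The quantities $y_t$ and $p_t$ are read off from units who accept. The expensive quantity is $w_t$, which must be inferred from the outcomes of untreated units.

## 5 Estimation of When-to-Treat LATEs by Repeated Encouragement

For $\kappa\ge1$, define

$$\psi(\kappa)=\min\left\{1,\ \frac T\nu,\ \frac{T}{m\nu}+\kappa\sqrt{\frac{1+Tp}{\nu}}\right\}.$$

**Theorem 1 (Upper Bound).** *Under Assumptions 1–4, $R_m\lesssim\psi(\ell^2)$.*

The first two terms of $\psi$ are attained by the zero estimator and by one arm per period. We now describe the procedure that attains the third.

### 5.1 Design

Cover the periods by $\lceil T/B\rceil$ blocks of $B=\min\{T,\lfloor1/p\rfloor\}$ consecutive periods, letting the last two overlap if needed. Assign $n'=\lfloor n/\lceil T/B\rceil\rfloor$ units to each block, and encourage them only in that block. From now on fix one block, number its periods $1,\dots,B$, and regard $C$ and $w$ as vectors in $\mathbb R^B$.

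For $0\le a\le m$, *arm $a$* draws independent uniform times $\theta_1,\dots,\theta_a\in(0,1]$. It encourages the unit in the periods $\lceil B\theta_i\rceil$ and stops at the first take-up. Let $F$ be the period of first take-up, with $F=\infty$ if there is none. Let $\Omega_i$ indicate that $\theta_i$ is the earliest draw falling in period $F$. Put $\xi(\theta)=Be_{\lceil B\theta\rceil}-\mathbf 1$ and define the observable statistics

$$V=-\,Y\,\mathbb I\{F=\infty\}\,\frac1a\sum_{i=1}^a\xi(\theta_i)\qquad(a\ge1),$$

$$W=-\frac1{a(a-1)}\sum_{i=1}^a\Omega_i\,\xi(\theta_i)\sum_{j\ne i}\xi(\theta_j)^\top\qquad(a\ge2).$$

Write $u_a=\mathbb E[V]$ and $K_a=\mathbb E[W+W^\top]$ for their means in arm $a$.

Let $x=B^{-1}\sum_tC_t$ be the fraction of periods in which a unit would accept. Lemma 1 shows that

$$u_a=\mathbb E\big[Y(\mathbf 0)(1-x)^{a-1}(C-x\mathbf 1)\big],$$

and that the covariance of $V$ is at most $(B/a)I$. Thus $w=w_0\mathbf 1+u_1$, where $w_0=\mathbb E[Y(\mathbf 0)x]$. Larger arms are less noisy, but carry the selection factor $(1-x)^{a-1}$.

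### 5.2 Estimator

Let $M=2^J$ be the largest power of two not exceeding $\min\{m,B\}$. Let $\mathcal A=\{2,4,\dots,M\}$, which is empty if $M=1$. With $\delta_a=u_{a/2}-u_a$,

$$w=w_0\mathbf 1+u_M+\sum_{a\in\mathcal A}\delta_a. \tag{1}$$

We estimate each correction $\delta_a$ only along the leading eigenvectors of an estimate of $K_a$. All groups of units below are disjoint.

1. Place $\lfloor n'/6\rfloor$ units in each of arms $0$, $1$ and $M$. In arm 1, let $\hat y_t$ be the mean of $BY\mathbb I\{F=t\}$, and let $\hat p_t$ be the mean of $B\,\mathbb I\{F=t\}$, clipped to $[p,2p]$. Let $\hat w_0$ be the mean of $Y$ in arm 0 minus the mean of $Y\mathbb I\{F=\infty\}$ in arm 1. Let $\hat u_M$ be the mean of $V$ in arm $M$.
2. For each $a\in\mathcal A$, take three groups of $N=\lfloor n'/(6J)\rfloor$ units, in arms $a/2$, $a$ and $a$. Let $\hat\delta_a$ be the mean of $V$ in the first group minus its mean in the second. Let $\hat K_a$ be the mean of $W+W^\top$ in the third.
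3. Put $k=\lceil p\sqrt N\rceil$. Let $\Pi_a$ project onto eigenvectors of $\hat K_a$ for its $\min\{ak,B\}$ largest eigenvalues. Set

$$\hat w=\hat w_0\mathbf 1+\hat u_M+\sum_{a\in\mathcal A}\Pi_a\hat\delta_a,\qquad \hat\tau_t=\frac{\hat y_t-\hat w_t}{\hat p_t},$$

and clip $\hat\tau_t$ to $[-2,2]$.

**Remark 1 (Comparison with the Debiased Estimator).** Suppose states are constant and the outcome is a fair sign, independent of everything else. Under any common policy with overlap, the asymptotic variance formula of Sojitra and Syrgkanis for $\tau_t$ is at least $(1-p_t)/(p_t^2\pi_t)$. Here $\pi_t$ is the probability that a unit who always declines receives the sequence $e_t$. Since $\sum_t\pi_t\le1$, these variances average at least $T/(8p^2)$, even when $m=T$.

## 6 Tightness of Theorem 1

We now ask whether another design or estimator could do better, whether the gain could hold in every period, and whether the logarithm could be dropped.

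### 6.1 Lower bound over all designs

**Theorem 2 (Lower Bound).** *For all $n$, $1\le m\le T$ and $p\le1/4$, we have $R_m\gtrsim\psi(1)$. If $m\le p^{-1/2}$ or $m\ge\min\{T,1/p\}$, the same bound holds for cross-unit adaptive designs.*

In particular, $R_1\asymp\min\{1,T/(np^2)\}$ in the original model. The proof uses three families of populations, each isolating one cost.

1. Compliance is spread thinly over half of the population. A unit informs on at most $m$ periods, which yields the term $T/(m\nu)$.
2. Compliance is concentrated in a share $2p$ of the population, split into two hidden classes with different untreated outcomes. Learning which periods attract which class yields the term $\sqrt{Tp/\nu}$.
3. The distribution of compliance is known, but untreated outcomes vary along as many as $\sqrt\nu$ of its directions. This yields the term $1/\sqrt\nu$.

Inverting the two theorems gives the table in the introduction.

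**Corollary 1 (Sample Complexity).** *There is an absolute $\varepsilon_0>0$ such that, for $\varepsilon\le\varepsilon_0$, the least $n$ with $R_m\le\varepsilon^2$ satisfies $n_1\lesssim n\lesssim n_{\ell^4}$, where*

$$n_\kappa=\min\left\{\frac{T}{p^2\varepsilon^2},\ \frac{T}{mp^2\varepsilon^2}+\kappa\,\frac{1+Tp}{p^2\varepsilon^4}\right\}.$$

Once $\nu\ge T^2/(1+Tp)$, we have $R_m\asymp R_1$ for every $m$. An analysis that fixes $T$ and $p$ and lets $n$ grow therefore misses the change in order.

**Remark 2 (Overlap and Relevance).** Sojitra and Syrgkanis also require that, given any history, both encouragement values and take-up have positive probability. Imposing this changes none of our bounds. For overlap, replace each unit's policy by fair coin flips with probability $\eta$. For relevance, mix into each hard population a share $\eta$ of units with constant states, zero outcomes, and $D_t=z_tC_t$ for independent Bernoulli$(p)$ variables $C_t$. The risks of clipped estimators converge uniformly as $\eta\to0$.

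### 6.2 No gain in the worst period

**Proposition 1.** *For every $m$, with or without cross-unit adaptivity,*

$$\inf_{\text{design},\ \hat\tau}\ \sup_{\mathcal M_m}\ \max_t\ \mathbb E(\hat\tau_t-\tau_t)^2\asymp\min\{1,T/\nu\}.$$

Thus the improvement in Theorem 1 concerns most periods at once, and cannot be guaranteed for all of them.

### 6.3 Necessity of a logarithmic factor

**Proposition 2.** *There is an absolute $c>0$ such that, for every $m$, $R_m\ge c$ whenever $n\le c\,T\log(1/p)/p$.*

Take $m=T\ge1/p$ and $n$ at this threshold. As $p\to0$ we have $\psi(1)\asymp\ell^{-1/2}$, while $R_m\ge c$. So the factor $\ell^2$ in Theorem 1 cannot be replaced by $o(\ell^{1/2})$.

We do not determine the exact logarithmic factor, nor the risk of cross-unit adaptive designs when $p^{-1/2}<m<\min\{T,1/p\}$. The constants are not optimized, and we report no simulations.

## 7 Sustained Treatment under Staggered Compliance

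Sojitra and Syrgkanis identify the Always-Treat LATE when units treated in the first period accept all later encouragements. Consider the version of this condition that applies to every starting period.

**Assumption 5 (Staggered Compliance in Every Period).** A unit that has been treated accepts every later encouragement.

Let $d^t=(\mathbf 0_{<t},\mathbf 1_{\ge t})$ and $\tau_t^+=\mathbb E[Y(d^t)-Y(\mathbf 0)\mid D(d^t)=d^t]$. This is the effect of starting in period $t$ and continuing. In particular, $\tau_1^+$ is the Always-Treat LATE.

**Corollary 2.** *Theorems 1 and 2 and Propositions 1 and 2 hold for $(\tau_t^+)_{t\le T}$ over the populations satisfying Assumptions 1–5.*

## A Proofs

### A.1 Proof of Theorem 1

Since $|\tau_t|\le2$, the zero estimator has risk at most 4. For any number $\hat\vartheta$ and any $\hat p_t\ge p$,

$$\left|\frac{\hat\vartheta}{\hat p_t}-\tau_t\right|\le\frac{|\hat\vartheta-p_t\tau_t|+2|\hat p_t-p_t|}{p}. \tag{2}$$

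**One arm per period.** If $n\le T$, then $T/\nu\ge1$ and the zero estimator suffices. Otherwise assign $\lfloor n/(T+1)\rfloor$ units to each of $\mathbf 0,e_1,\dots,e_T$. The difference in mean outcomes between $e_t$ and $\mathbf 0$ estimates $p_t\tau_t$ with mean squared error $\lesssim T/n$. The take-up rate, clipped to $[p,2p]$, does the same for $p_t$. By (2), every period has mean squared error $\lesssim T/\nu$.

**Reduction to one block.** We will show that each block admits an estimator with

$$\frac1B\sum_{t=1}^B\mathbb E(\hat\tau_t-\tau_t)^2\lesssim\frac{B}{m\,n'p^2}+\frac{\ell^2}{\sqrt{n'p^2}}. \tag{3}$$

We have $\lceil T/B\rceil\le2T/B$ and $T/B\le2(1+Tp)$. If $n'=0$, then $(1+Tp)/\nu\gtrsim1$ and the zero estimator suffices. Otherwise $n'\ge nB/(4T)$, and summing (3) over blocks gives the third term of $\psi(\ell^2)$.

In proving (3) we may assume $n'p^2\ge18\ell^2$, since the zero estimator handles the other case. When $J\ge1$, the bound $J\le\log_2B\le1.5\,\ell$ gives

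$$N\ge\frac{n'}{18\ell}\ge\frac{\ell}{p^2}\ge\ell B^2,\qquad p\sqrt N\le k\le2p\sqrt N. \tag{4}$$

**Projection error.** Write $b=C-x\mathbf 1$. By Lemma 1,

$$\delta_a=\mathbb E\Big[Y(\mathbf 0)\big\{1-(1-x)^{a/2}\big\}\,(1-x)^{a/2-1}\,b\Big].$$

Let $\rho_a=\mathbb E[\min\{1,ax/2\}^2]$. For every $v\in\mathbb R^B$,

$$\langle v,\delta_a\rangle^2\overset{(a)}{\le}\rho_a\,\mathbb E\big[(1-x)^{a-2}\langle v,b\rangle^2\big]\overset{(b)}{\le}\rho_a\,v^\top K_av, \tag{5}$$

where $(a)$ uses Cauchy–Schwarz and Bernoulli's inequality, and $(b)$ uses Lemma 1.

Fix $x>0$. The sum of $1/a$ over powers of two $a\ge2/x$ is at most $x$. The sum of $ax^2/4$ over powers of two $a<2/x$ is also at most $x$. Hence

$$\sum_{a\in\mathcal A}\frac{\rho_a}{a}\le2\,\mathbb E[x]\le4p. \tag{6}$$

It follows that

$$\begin{aligned}
\mathbb E\Big\|\sum_{a\in\mathcal A}(I-\Pi_a)\delta_a\Big\|^2
&\overset{(c)}{\le}\Big(\sum_{a\in\mathcal A}\frac{\rho_a}{a}\Big)\sum_{a\in\mathcal A}\Big(\frac{\operatorname{tr}K_a}{k}+2a\,\mathbb E\|\hat K_a-K_a\|\Big)\\
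&\overset{(d)}{\le}4pJ\Big(\frac{2B}{\sqrt N}+14B\sqrt{\frac\ell N}\Big)\lesssim\frac{pB\,\ell^2}{\sqrt{n'}},
\end{aligned}$$

where $(c)$ uses Lemma 3 with (5), the triangle inequality and Cauchy–Schwarz, and $(d)$ uses (4), (6) and Lemmas 1 and 2.

**Sampling error.** The vectors $\hat\delta_a-\delta_a$ are centered, mutually independent, and independent of the projections. By Lemma 1, their covariance matrices are at most $\{3B/(aN)\}I$. Since $\Pi_a$ has rank at most $ak$,

$$\mathbb E\Big\|\sum_{a\in\mathcal A}\Pi_a(\hat\delta_a-\delta_a)\Big\|^2\le\frac{3JkB}{N}\le\frac{6JpB}{\sqrt N}\lesssim\frac{pB\,\ell^2}{\sqrt{n'}}.$$

Lemma 1 also gives $\mathbb E\|\hat u_M-u_M\|^2\lesssim B^2/(Mn')$. The estimator $\hat w_0$ has mean $\mathbb E[Y(\mathbf 0)]-\mathbb E[Y(\mathbf 0)(1-x)]=w_0$ and variance $\lesssim1/n'$.

**Conclusion.** Combine these bounds using (1), $1/M\le2/m+2/B$ and $n'p^2\ge1$. This gives

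$$\frac{\mathbb E\|\hat w-w\|^2}{Bp^2}\lesssim\frac{B}{m\,n'p^2}+\frac{\ell^2}{\sqrt{n'p^2}}.$$

In arm 1, $BY\mathbb I\{F=t\}$ and $B\,\mathbb I\{F=t\}$ have means $y_t$ and $p_t$, and second moments at most $2pB\le2$. So $\hat y_t$ and $\hat p_t$ have mean squared error $\lesssim1/n'$. Inequality (2) now yields (3). ∎

**Lemma 1 (Moments under Repeated Encouragement).** *In arm $a\ge1$,*

$$u_a=\mathbb E[Y(\mathbf 0)(1-x)^{a-1}b],\qquad \mathbb E[VV^\top]\preceq(B/a)I.$$

*In arm $a\ge2$,*

$$K_a\succeq\mathbb E[(1-x)^{a-2}bb^\top],\qquad \operatorname{tr}K_a\le2pB.$$

*Proof.* Direct calculation gives

$$\int_0^1\xi=0,\qquad \int_0^1\xi\xi^\top=BI-\mathbf 1\mathbf 1^\top\preceq BI,\qquad \|\xi\|\le B. \tag{7}$$

Put $\chi(\theta)=C_{\lceil B\theta\rceil}$, $x(\theta)=\int_0^\theta\chi$ and $b(\theta)=\int_0^\theta\chi\xi$. Then $x(1)=x$ and $b(1)=b$.

The unit receives at most $m$ encouragements. By Assumptions 2 and 4, $F$ is therefore the first drawn period with $C_t=1$. Thus, almost surely,

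$$\mathbb I\{F=\infty\}=\prod_i\{1-\chi(\theta_i)\},\qquad \Omega_i=\chi(\theta_i)\prod_{j\ne i}\big(1-\chi(\theta_j)\mathbb I\{\theta_j<\theta_i\}\big).$$

On $\{F=\infty\}$ we have $Y=Y(\mathbf 0)$. Condition on the unit's counterfactuals and use $\int(1-\chi)\xi=-b$ to obtain the formula for $u_a$. For the second moment, use $|\langle v,V\rangle|\le a^{-1}|\sum_i\langle v,\xi(\theta_i)\rangle|$ and (7).

For $j\ne i$, integrating out the draws other than $\theta_i$ gives

$$\mathbb E[\Omega_i\,\xi(\theta_j)\mid C,\ \theta_i=\theta]=-\chi(\theta)\,g(\theta)\,b(\theta),\qquad g(\theta)=\{1-x(\theta)\}^{a-2}.$$

Since $b'(\theta)=\chi(\theta)\xi(\theta)$ almost everywhere and $b(0)=0$, integration by parts gives

$$\mathbb E[W+W^\top\mid C]=\int_0^1g(\theta)\,\frac{d}{d\theta}\big\{b(\theta)b(\theta)^\top\big\}\,d\theta=g(1)\,bb^\top+\int_0^1\{-g'(\theta)\}\,b(\theta)b(\theta)^\top d\theta .$$

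The function $g$ is nonnegative and nonincreasing, with $g(0)=1$. So the right side is a convex combination of the matrices $b(\theta)b(\theta)^\top$, with weight $(1-x)^{a-2}$ at $\theta=1$. This proves the semidefinite bound.

Finally, $b(\theta)$ is obtained by centering a vector whose $t$th entry lies in $[0,C_t]$. Hence $\|b(\theta)\|^2\le Bx$, and $\operatorname{tr}K_a\le B\,\mathbb E[x]\le2pB$. ∎

**Lemma 2 (Learning from First Take-Up Times).** *If $N\ge\ell B^2$, then $\mathbb E\|\hat K_a-K_a\|\le(7B/a)\sqrt{\ell/N}$.*

*Proof.* We use Tropp (2015, Corollary 6.2.1). Suppose a random $B\times B$ matrix satisfies $\|W\|\le L$ and $\max\{\|\mathbb E WW^\top\|,\|\mathbb E W^\top W\|\}\le s^2$. Then the mean $\bar W$ of $N$ independent copies satisfies

$$\mathbb E\|\bar W-\mathbb EW\|\le\sqrt{\frac{2s^2\log(2B)}{N}}+\frac{2L\log(2B)}{3N}.$$

At most one $\Omega_i$ is nonzero, so (7) allows $L=B^2/a$. Also $\Omega_1\le\chi(\theta_1)$, and $\zeta=\sum_{j\ne1}\xi(\theta_j)$ is independent of $(C,\theta_1)$. For a unit vector $v$,

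$$\mathbb E\|W^\top v\|^2\le\frac{\mathbb E[\chi(\theta_1)\langle v,\xi(\theta_1)\rangle^2]\ \mathbb E\|\zeta\|^2}{a(a-1)^2}\le\frac{2pB\cdot(a-1)B^2}{a(a-1)^2},$$

$$\mathbb E\|Wv\|^2\le\frac{\mathbb E[\chi(\theta_1)\|\xi(\theta_1)\|^2]\ \mathbb E\langle v,\zeta\rangle^2}{a(a-1)^2}\le\frac{2pB^2\cdot(a-1)B}{a(a-1)^2}.$$

Since $pB\le1$, we may take $s^2=4B^2/a^2$. The claim follows from $\|\hat K_a-K_a\|\le2\|\bar W-\mathbb EW\|$, $\log(2B)\le\ell$, $B\sqrt{\ell/N}\le1$ and $2(\sqrt8+2/3)<7$. ∎

**Lemma 3 (Projection onto Estimated Eigenvectors).** *Let $K\succeq0$, and suppose $\langle v,\delta\rangle^2\le\rho\,v^\top Kv$ for all $v\in\mathbb R^B$. Let $\hat K$ be symmetric, and let $\Pi$ project onto eigenvectors for its $\min\{r,B\}$ largest eigenvalues, where $r\ge1$. Then*

$$\|\delta-\Pi\delta\|^2\le\rho\left(\frac{\operatorname{tr}K}{r}+2\|\hat K-K\|\right).$$

*Proof.* The case $r\ge B$ is trivial. Otherwise put $v=\delta-\Pi\delta$. Then

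$$\|v\|^4=\langle v,\delta\rangle^2\le\rho\,v^\top Kv\le\rho\big(\lambda_{r+1}(\hat K)+\|\hat K-K\|\big)\|v\|^2 .$$

By Weyl's inequality, $\lambda_{r+1}(\hat K)\le\lambda_{r+1}(K)+\|\hat K-K\|$. Finally, $\lambda_{r+1}(K)\le\operatorname{tr}K/r$. ∎

### A.2 Proof of Theorem 2

**The populations.** From a law of $(C,G)\in\{0,1\}^T\times\{-1,1\}$ with $p\le p_t\le2p$, build a population as follows.

- The states $S_0,\dots,S_{T-1}$ are constant.
- $Y(\mathbf 0)=G$, and $Y(d)=0$ for $d\ne\mathbf 0$.
- $D_t=z_tC_t$ if $d_{<t}=\mathbf 0$ and $z_1+\dots+z_t\le m$. Otherwise $D_t=z_t$.

This population satisfies Assumptions 1–5, and $\tau_t=-\mathbb E[GC_t]/p_t$. Below, an *inert* unit has $C=\mathbf 0$ and a fair sign $G$. At least half of each population will be inert.

For a set $A$ of at most $m$ periods, let $O_A$ be the first $t\in A$ with $C_t=1$. If there is none, let $O_A\in\{+,-\}$ be the sign of $G$.

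Consider a family of laws indexed by $\sigma\in\{-1,1\}^k$. Write $P_o(\sigma)=\Pr_\sigma(O_A=o)$, let $\sigma^j$ be $\sigma$ with coordinate $j$ flipped, and define

$$I_A(\sigma)=\sum_{j=1}^k\sum_o\frac{\{P_o(\sigma)-P_o(\sigma^j)\}^2}{P_o(\sigma^j)},$$

with $0/0=0$. The inert units ensure $P_+,P_-\ge1/4$. We write $\operatorname{Av}$ for the average over uniform $\sigma$. Lemma 4 converts bounds on $I_A$ into lower bounds on risk.

**Hidden classes.** Let $k=T$, $q\le1/2$ and $\epsilon\le1/8$. A *$(q,\epsilon)$-unit* has a fair sign $G$ and, given $G$, independent $C_t$ with

$$\Pr(C_t=1\mid G)=q(1+\epsilon\sigma_tG).$$

For $q\ge2p$, take a share $p/q$ of such units and let the rest be inert. Then $p_t=p$ and $\tau_t=-\epsilon\sigma_t$.

Put $r=\min\{m,1/q\}$. By Lemma 5, the $i$th period of $A$ contributes $\lesssim p\epsilon^4q^2\,i\,e^{-qi/4}$ to $\operatorname{Av}I_A$. For any single $\sigma$, its contribution is at most $i$ times this bound. Summing over $i\le m$ and adding the two signs gives

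$$\operatorname{Av}I_A\lesssim p\epsilon^4q^2r^2+p^2\epsilon^2r,\qquad \max_\sigma I_A(\sigma)\lesssim p\epsilon^4q^2r^3+p^2\epsilon^2r. \tag{8}$$

First take $q=2p$. Since $pr\le1$, (8) gives $\operatorname{Av}I_A\lesssim mp^2\epsilon^2$. Choose $\epsilon^2$ to be a small constant times $\min\{1,T/(m\nu)\}$. Lemma 4 gives

$$R_m\gtrsim\min\{1,\ T/(m\nu)\}. \tag{9}$$

If $m\le p^{-1/2}$, then $pr^2\le1$, so also $\max_\sigma I_A(\sigma)\lesssim mp^2\epsilon^2$. In that case (9) holds for cross-unit adaptive designs.

Next take $q=1/2$. Then $r\le2$, so $\max_\sigma I_A(\sigma)\lesssim p\epsilon^4+p^2\epsilon^2$. Choose $\epsilon^2$ to be a small constant times the right side of (10). For both kinds of design, Lemma 4 gives

$$R_m\gtrsim\min\big\{1,\ T/\nu,\ \sqrt{Tp/\nu}\big\}. \tag{10}$$

**Known compliance distribution.** Let $k=\min\{T,\lceil\sqrt\nu\rceil\}$ and $\epsilon^2=\min\{1/k,\ k/(16\nu)\}$. Partition the periods into groups $\mathcal T_1,\dots,\mathcal T_k$, each of size at least $T/(2k)$. A share $1-2p$ of units is inert. Every other unit has independent fair signs $X_1,\dots,X_k$, with

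$$C_t=\frac{1+X_j}{2}\quad(t\in\mathcal T_j),\qquad \mathbb E[G\mid X]=\sin\Big(\epsilon\sum_j\sigma_jX_j\Big).$$

Then $p_t=p$, and $\tau_t=-\sigma_j\sin\epsilon\,\cos^{k-1}\epsilon$ for $t\in\mathcal T_j$. Since $k\epsilon^2\le1$,

$$\sin\epsilon\,\cos^{k-1}\epsilon\ge\tfrac56\,\epsilon\,(1-k\epsilon^2/2)\ge\epsilon/3.$$

The law of $C$ does not involve $\sigma$, so only $P_+$ and $P_-$ vary. If $A$ meets exactly the groups with indices in $\mathcal L$, then

$$P_\pm(\sigma)=\frac{1-2p}{2}+p\,2^{-|\mathcal L|}\Big\{1\mp\sin\Big(\epsilon\sum_{j\in\mathcal L}\sigma_j\Big)\cos^{k-|\mathcal L|}\epsilon\Big\}.$$

Flipping $\sigma_j$ changes this by at most $2p\epsilon2^{-|\mathcal L|}$ if $j\in\mathcal L$, and not at all otherwise. Hence

$$I_A(\sigma)\le32p^2\epsilon^2|\mathcal L|4^{-|\mathcal L|}\le8p^2\epsilon^2\le k/(2n).$$

For both kinds of design, Lemma 4 gives

$$R_m\gtrsim\epsilon^2\gtrsim\min\big\{1,\ T/\nu,\ 1/\sqrt\nu\big\}. \tag{11}$$

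**Conclusion.** The right sides of (9), (10) and (11) sum to at least $\psi(1)$. This proves the first claim, and the second when $m\le p^{-1/2}$. If $m\ge\min\{T,1/p\}$, then $T/m\le1+Tp$. The right side of (9) is then at most $\min\{1,T/\nu,\sqrt{(1+Tp)/\nu}\}$, so (10) and (11) suffice. ∎

**Lemma 4 (Assouad's Bound over Designs).** *Consider a family of the populations above. Suppose there are disjoint sets of periods $\mathcal T_1,\dots,\mathcal T_k$, each of size at least $T/(2k)$, with $\tau_t=-\alpha\sigma_j$ on $\mathcal T_j$. If $n\operatorname{Av}I_A\le k/2$ for all $|A|\le m$, then $R_m\ge\alpha^2/8$. If $nI_A(\sigma)\le k/2$ for all such $A$ and all $\sigma$, the bound also holds for cross-unit adaptive designs.*

*Proof.* Condition on the seed and on earlier records. The current unit's policy is then deterministic. Let $A$ consist of the first $m$ periods in which this policy would encourage a unit that keeps declining, or all such periods if there are fewer.

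The unit's record is a function of $O_A$ that does not involve $\sigma$. Indeed, after a take-up the unit follows the policy and has $Y=0$. If it declines throughout $A$, then either it is encouraged again, accepts and has $Y=0$, or it is never encouraged again and has $Y=G$. We may therefore let the estimator observe $O_A$ for every unit.

Let $\mathbb P_\sigma$ be the joint law of these observations given the seed. Use the chain rule and bound each Kullback–Leibler divergence by the $\chi^2$ divergence. This shows that $\sum_j\mathrm{KL}(\mathbb P_\sigma\|\mathbb P_{\sigma^j})$ is at most the $\mathbb P_\sigma$-expectation of the sum of $I_A(\sigma)$ over the $n$ units. Without cross-unit adaptivity, the seed fixes all the sets $A$. In either case of the lemma,

$$\operatorname{Av}\sum_j\mathrm{KL}(\mathbb P_\sigma\|\mathbb P_{\sigma^j})\le k/2.$$

Let $\mathrm{TV}_j=\operatorname{Av}\mathrm{TV}(\mathbb P_\sigma,\mathbb P_{\sigma^j})$. The inequalities of Pinsker and Jensen give $k^{-1}\sum_j\mathrm{TV}_j\le1/2$.

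Under uniform $\sigma$ and for $t\in\mathcal T_j$, the sign of $-\hat\tau_t$ differs from $\sigma_j$ with probability at least $(1-\mathrm{TV}_j)/2$. Each such mistake costs at least $\alpha^2$. The average risk is thus at least

$$\frac1{2k}\sum_j\frac{\alpha^2(1-\mathrm{TV}_j)}2\ge\frac{\alpha^2}8.\qquad∎$$

**Lemma 5 (Information from Hidden Classes).** *Suppose a share $p/q$ of the population consists of $(q,\epsilon)$-units, with $q\le1/2$ and $\epsilon\le1/8$. Let $A=\{t_1<\dots<t_a\}$ with $a\le m$. Let $f_i(\sigma)$ and $f_\pm(\sigma)$ be the probabilities of being such a unit and having $O_A=t_i$ and $O_A=\pm$, respectively. Put $\Delta_o(\sigma)^2=\sum_j\{f_o(\sigma)-f_o(\sigma^j)\}^2$. Then:*

1. *$f_i(\sigma)\lesssim pe^{-qi/2}$, and $f_i(\sigma^j)\ge f_i(\sigma)/2$ for all $j$.*
2. *$\Delta_i(\sigma)^2\le9f_i(\sigma)^2\,\Gamma_i(\sigma)$, where $\operatorname{Av}\Gamma_i\lesssim\epsilon^4q^2\,i\,e^{qi/4}$ and $\Gamma_i(\sigma)\le i\operatorname{Av}\Gamma_i$.*
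3. *$\Delta_\pm(\sigma)^2\lesssim p^2\epsilon^2\min\{m,1/q\}$.*

*Proof.* Coordinates outside $A$ have no effect, so write $\sigma_j$ for $\sigma_{t_j}$. Given $G$, a $(q,\epsilon)$-unit accepts each encouragement with probability between $q/2$ and $2q$. This gives $f_i\le2p(1-q/2)^{i-1}\lesssim pe^{-qi/2}$.

Fix $i$. Put $\gamma_i=\epsilon$ and $\gamma_j=-\epsilon q/(1-q)$ for $j<i$, and let $h_j=\operatorname{artanh}\gamma_j$. Since $1+\gamma_j\sigma_jG=e^{h_j\sigma_jG}/\cosh h_j$,

$$f_i(\sigma)=p(1-q)^{i-1}\,\mathbb E_G\prod_{j\le i}(1+\gamma_j\sigma_jG)=p(1-q)^{i-1}\,\frac{\cosh\big(\sum_{j\le i}h_j\sigma_j\big)}{\prod_{j\le i}\cosh h_j}.$$

For $j\le i$, let $\Lambda_j=\sum_{j'\le i,\ j'\ne j}h_{j'}\sigma_{j'}$. The addition formula for $\cosh$ gives

$$\frac{f_i(\sigma^j)}{f_i(\sigma)}=\frac{1-\gamma_j\sigma_j\tanh\Lambda_j}{1+\gamma_j\sigma_j\tanh\Lambda_j}.$$

Because $|\gamma_j|\le1/8$, this ratio is at least $1/2$ and differs from 1 by at most $3|\gamma_j\Lambda_j|$. For $j>i$ the ratio equals 1. This completes part 1.

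For part 2, take $\Gamma_i=\sum_{j\le i}\gamma_j^2\Lambda_j^2$. Then

$$\operatorname{Av}\Gamma_i=\sum_{j\ne j'}\gamma_j^2h_{j'}^2\lesssim\epsilon^4(iq^2+i^2q^4)\lesssim\epsilon^4q^2\,i\,e^{qi/4}.$$

Cauchy–Schwarz gives $\Lambda_j^2\le i\sum_{j'\ne j}h_{j'}^2$, and hence $\Gamma_i\le i\operatorname{Av}\Gamma_i$.

For part 3, note that $f_\pm(\sigma)=\frac{p}{2q}\prod_{j\le a}(1-q\mp q\epsilon\sigma_j)$. One flip changes this by at most $p\epsilon(1-q/2)^{a-1}$. So $\Delta_\pm^2\le p^2\epsilon^2ae^{-q(a-1)}\lesssim p^2\epsilon^2\min\{m,1/q\}$. ∎

### A.3 Proof of Proposition 1

The upper bound was proved at the start of Section A.1.

For the lower bound, use the known compliance distribution of Section A.2 with $k=T$, and change the outcome law. Population 0 has $\mathbb E[G\mid X]=0$. Population $t$ has $\mathbb E[G\mid X]=\epsilon X_t$, where $\epsilon^2=\min\{1,T/(4\nu)\}$. The effect $\tau_t$ equals $0$ in the first and $-\epsilon$ in the second.

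The two laws of $O_A$ differ only at the two signs, each by $p\epsilon2^{-|A|}\mathbb I\{t\in A\}$. The reduction and chain rule in the proof of Lemma 4 give, for either kind of design,

$$\sum_t\mathrm{KL}(\mathbb P_0\|\mathbb P_t)\le n\max_A8p^2\epsilon^2|A|4^{-|A|}\le2\nu\epsilon^2\le T/2,$$

where the laws now include the seed. Hence some $t$ has $\mathrm{TV}(\mathbb P_0,\mathbb P_t)\le1/2$. Under one of these two populations, $|\hat\tau_t-\tau_t|\ge\epsilon/2$ with probability at least $1/4$. The mean squared error is therefore at least $\epsilon^2/16$. ∎

### A.4 Proof of Proposition 2

For $p>1/400$ the claim follows from (10). Otherwise put $J=\lfloor\frac12\log_2(1/p)\rfloor$, $q_0=2^{-J}/8$, and $q_s=2^{-s}$ for $1\le s\le J$. Consider the population with

- a share $p/(Jq_s)$ of $(q_s,1/8)$-units for each $s\ge1$, all using the same $\sigma\in\{-1,1\}^T$;
- a share $p/q_0$ of $(q_0,0)$-units;
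- inert units otherwise.

The first two shares total at most $10p2^J\le10\sqrt p\le1/2$. We have $p_t=2p$ and $\tau_t=-\sigma_t/16$.

Let $t_i$ be the $i$th period of $A$. The $(q_0,0)$-units do not depend on $\sigma$, and they ensure

$$P_{t_i}(\sigma)\ge p(1-q_0)^{i-1}\ge p\,e^{-q_Ji/4}.$$

By Minkowski's inequality and parts 1 and 2 of Lemma 5,

$$\Big(\operatorname{Av}\sum_j\{P_{t_i}(\sigma)-P_{t_i}(\sigma^j)\}^2\Big)^{1/2}\lesssim\frac{p\sqrt i}{J}\sum_{s=1}^Jq_se^{-3q_si/8}\lesssim\frac{p}{J\sqrt i}\,e^{-q_Ji/4}.$$

The last step uses $q_s\ge q_J$ and the dyadic bound $\sum_sq_se^{-q_si/8}\lesssim1/i$. The periods of $A$ therefore contribute

$$\lesssim\frac{p}{J^2}\sum_{i\ge1}\frac{e^{-q_Ji/4}}{i}\lesssim\frac pJ$$

to $\operatorname{Av}I_A$. By Minkowski's inequality and part 3 of Lemma 5, the two signs contribute $\lesssim p^22^J\le p^{3/2}\lesssim p/J$.

Lemma 4 therefore applies, with $k=T$ and $\alpha=1/16$, whenever $n$ is at most a small constant times $TJ/p$. Since $J\asymp\log(1/p)$, the claim follows. ∎

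### A.5 Proof of Corollary 2

Under Assumption 5, the event $D(d^t)=d^t$ coincides with $C_t=1$. Hence $\tau_t^+=(\mathbb E[Y(d^t)C_t]-w_t)/p_t$.

For the upper bounds, modify each design so that a unit is encouraged in every period after its first take-up. A unit with $F=t$ then reveals $Y(d^t)$, while the statistics used for $p_t$ and $w_t$ are unchanged. For the lower bounds, the populations of Sections A.2–A.4 satisfy Assumption 5 and have $\tau_t^+=\tau_t$. ∎
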